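# ATTAINABLE BOUNDARIES FOR NEAREST-NEIGHBOR CLASSIFICATION OF SPARSE, HIGH-DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

Chan and Hall found that two different nearest-neighbor classifiers share a classification boundary, which for light-tailed data falls short of the detection boundary. We ask whether another transformation of the data, or another $\ell_q$ distance, can do better. Consider nonrandom distances, fixed sample sizes and $p$ independent components with a common distribution, which in one population is replaced by a second distribution at $s$ unknown places, where $1\ll s\ll p^{1/2}$. For bounded $q$ and arbitrary distributions, success is governed by whether a single component can be tested with power above one half at a level of about $s^2/p$. Outside borderline cases, no transformation improves on zero–one coding. For growing $q$ we obtain the exact boundary, under a regularity condition on the power function. For normal shifts it starts to move when $q$ is of order $\log p/\log\log p$, and it coincides with the detection boundary once $q\sim\frac38\log p/\log\log p$. Three coding levels suffice. This leads to a rank-based, two-threshold classifier without tuning parameters. It attains the detection boundary for normal and other Subbotin shifts, and we give conditions for its consistency with heterogeneous and locally dependent components.

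## 1. Introduction.

When two high-dimensional populations differ in only a few components, a nearest-neighbor classifier needs a distance that suppresses the others. Hall, Pittelkow and Ghosh [10] deleted components that fall below a threshold. Chan and Hall [6] went further, and coded each component as zero or one. Suppose that $p^{1-\beta}$ of the $p$ components are shifted, by an amount that the noise exceeds with probability $p^{-r}$. The two methods then have the same classification boundary, $r=2\beta-1$.

Chan and Hall drew attention to this coincidence. They also noted that, for light-tailed data such as the normal, higher criticism succeeds below the line. It is natural to ask whether the line belongs to these two methods, or to nearest-neighbor classification itself. We might transform the components in some other way, weight them, or replace Euclidean distance by $\ell_q$ distance. What is the best boundary that can be reached?

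We shall answer this question for independent components, fixed sample sizes and distances chosen before the data are seen. If $q$ is bounded, the zero–one method, with a suitable set coded as one, is essentially unbeatable. This requires no condition on the two marginal distributions, and no moment condition on the competing transformations.

If $q$ grows then a third coding level becomes useful. We shall give the resulting boundary as an explicit function of the limit of $2q\log q/\log p$, assuming that the power function of a one-component test has a limiting exponent. For normal data this produces a continuum of boundaries, running from Chan and Hall's line to the detection boundary. The construction also suggests a practical change to their classifier: use two thresholds, and count only those components in which two vectors are separated by both.

The detection boundary for normal data is due to Ingster [11]. Donoho and Jin [7] attained it using higher criticism and treated Subbotin distributions. Cai and Wu [5] considered general mixtures, and Arias-Castro and Ying [3] polynomial tails. Ingster, Pouet and Tsybakov [12] found the boundary for unrestricted classifiers with normal data, when one population is known to be pure noise.

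Choice of distance has been studied from other viewpoints. Aggarwal, Hinneburg and Keim [1] argued for small $q$. Roy, Sarkar, Dutta and Ghosh [15] used generalized distances to classify populations that differ beyond their first two moments. Kock and Preinerstorfer [14] compared $\ell_q$ tests based on untransformed data. Bleakley and Ramdas [4] asked when one training point per class suffices to beat chance. To our knowledge, the best nearest-neighbor boundary over all transformations has not been found before, for any $q$.

## 2. Methodology.

2.1. *Transformations and distances.* Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be training $p$-vectors from two populations, and let $Z$ be a further vector from one of them. All these vectors are independent. Given a dissimilarity $D$, the nearest-neighbor classifier compares $\min_iD(X_i,Z)$ with $\min_jD(Y_j,Z)$. We count a tie as an error. Tossing a coin instead would alter error rates by at most a factor of two.

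Transforming the components by a function $f$, and then using $\ell_q$ distance, amounts to taking

$$D(x,z)=\sum_{k=1}^p|f(x^{(k)})-f(z^{(k)})|^q. \tag{2.1}$$

The methods of [6] and [10] have $q=2$, with $f(x)=I(x>t)$ and $f(x)=xI(x>t)$, respectively. Our lower bounds apply to the larger class

$$D(x,z)=\sum_{k=1}^p\rho_k(x^{(k)},z^{(k)})^q,\qquad 1\le q<\infty. \tag{2.2}$$

Here each $\rho_k$ is a finite, Borel measurable pseudometric on the line, and for an integer $N$ not depending on $p$,

(2.3) every closed $\rho_k$-ball of radius $t$ can be covered by $N$ Borel sets of $\rho_k$-diameter at most $t/4$.

This is the usual doubling condition. It holds with $N=8$ if $\rho_k(x,z)=|f_k(x)-f_k(z)|$, whatever the Borel function $f_k$. It also holds if $f_k$ takes values in a normed space of fixed dimension. Fixed exponents $\theta<1$ are included by taking $q=1$ and $\rho_k(x,z)=|f_k(x)-f_k(z)|^\theta$.

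2.2. *Role of a third level.* The following informal argument motivates our results. Suppose a zero–one coding gives the value 1 rarely to noise, and with probability $\pi$ to a shifted component. Let $Z$ come from the shifted population. An informative component adds about $\pi$ to the mean distance from $Z$ to the wrong population, and $2\pi(1-\pi)$ to its mean distance from the right one. We therefore need $\pi>\frac12$. However, for light-tailed data the best evidence lies in the upper tail of the shifted distribution, where $\pi$ is small.

Now code typical noise as 0, typical shifted values as $a$, and extreme values as 1. An extreme value costs 1 when paired with noise, but only $(1-a)^q$ when paired with a typical shifted value. This removes the difficulty if $a$ is somewhat larger than $1/q$. The variance that the middle level introduces is then damped by the factor $a^{2q}$, which is roughly $q^{-2q}$. Thus the boundary can move when $q^{2q}$ is a positive power of $p$.

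2.3. *An empirical two-threshold rule.* For $t\le u$, define

$$K_{t,u}(x,z)=\#\{k:\min(x^{(k)},z^{(k)})\le t,\ \max(x^{(k)},z^{(k)})>u\}.$$

The case $t=u$ is Chan and Hall's distance. If $f$ equals $0,\frac12,1$ on $(-\infty,t]$, $(t,u]$, $(u,\infty)$, respectively, and $q>\log_2p$, then $K_{t,u}$ is the integer part of (2.1).

Let $\hat t$ be the lower median of all $(m+n)p$ training components, and put

$$\Delta(u)=\min_iK_{\hat t,u}(X_i,Z)^{1/2}-\min_jK_{\hat t,u}(Y_j,Z)^{1/2}.$$

Our classifier is the following:

(2.4) Let $\hat u$ be the least $u\ge\hat t$ that maximizes $|\Delta(u)|$. Assign $Z$ to the $X$ population if $\Delta(\hat u)<0$, and to the $Y$ population if $\Delta(\hat u)>0$.

The rule uses only ranks in the pooled data, and is available when $m=n=1$. The square roots stabilize variance. The idea of scanning a standardized difference of counts comes from higher criticism [7] and from the threshold selector in [6]; see also Donoho and Kipnis [8].

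## 3. Theoretical properties.

3.1. *Model.* Throughout, $m$ and $n$ are fixed and $p\to\infty$. In Sections 3.2–3.4 we assume that

(3.1) the components are independent; each $X^{(k)}$ has distribution $F$; $Y^{(k)}$ has distribution $G$ for $k\in S$ and $F$ otherwise; and $s=|S|$ satisfies $s\to\infty$ and $s=o(p^{1/2})$.

The distributions $F$ and $G$ are arbitrary, and may depend on $p$. A classifier is *consistent* if both error rates tend to zero, uniformly in sets $S$ of size $s$. In Theorems 1 and 2 the distance may depend on $p$, $s$, $F$ and $G$, but not on $S$ or on the data.

Define

$$\Psi(x)=\sup\{G(A):A\text{ Borel},\ F(A)\le x\}.$$

This is the greatest power of a nonrandomized level-$x$ test of $F$ against $G$, based on one scalar observation.

3.2. *Case of bounded exponents.*

THEOREM 1. *Assume (3.1).*

(i) *If $\liminf\Psi(x_p)>\frac12$ for some $x_p$ with $px_p/s^2\to0$, then (2.1) gives a consistent classifier for some zero–one function $f$, whatever the value of $q$.*

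(ii) *If $\limsup\Psi(x_p)<\frac12$ for some $x_p$ with $px_p/s^2\to\infty$, and if $q$ is bounded, then no distance satisfying (2.2) and (2.3) gives a consistent classifier.*

Under (ii), it does not help that some part of $G$ is very easily distinguished from $F$. Even if 49% of the mass of $G$ is singular with respect to $F$, no transformation can exploit it well enough to give consistency.

The set coded as one need not be a half-line. Suppose $F$ is Pareto, with tail $x^{-\gamma}$ for $x>1$, that $G$ is its shift by $a_p=p^{r/\gamma}$, and that $s\asymp p^{1-\beta}$. Then $dG/dF\le(a_p+1)^{\gamma+1}$. On the other hand, for large fixed $C$, the interval $[a_p+1,a_p+C]$ has $G$-measure above $\frac12$ and $F$-measure $O(a_p^{-\gamma-1})$. The boundary given by Theorem 1 is therefore $r(1+1/\gamma)=2\beta-1$. This lies below the line quoted as optimal for Pareto data in [6]. The analogous gain in detection was found in [3].

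3.3. *Case of growing exponents.* Here we ask that

(3.2) (a) $s=p^{1-\beta+o(1)}$, where $\frac12<\beta<1$; (b) $\Psi(p^{-v})=p^{-\psi(v)+o(1)}$ for each $v\in[0,1]$, where $\psi$ is finite and continuous; and (c) for some $r\in(0,1)$, $\liminf\Psi(p^{-v})>\frac12$ when $v<r$, and $\limsup\Psi(p^{-v})<\frac12$ when $v>r$.

Put

$$B(w)=\max_{0\le v\le\min(w,1)}\Big\{\frac{1+v}2-\psi(v)\Big\}.$$

Since $\psi$ vanishes on $[0,r]$, the equation $\beta=B(r)$ is the line $r=2\beta-1$.

THEOREM 2. *Assume (3.1) and (3.2), and let $q=q_p\in[1,\infty)$ satisfy*

$$\frac{2q\log q}{\log p}\to\kappa\in[0,\infty].$$

(i) *If $\beta<B(r+\kappa)$, then (2.1) gives a consistent classifier for some $f$ taking at most three values.*

(ii) *If $\beta>B(r+\kappa)$, then no distance satisfying (2.2) and (2.3) gives a consistent classifier.*

(iii) *If $\beta>B(1)$, then no measurable dissimilarity gives a consistent nearest-neighbor classifier. If in addition $m=n=1$, then no classifier of any kind is consistent both under (3.1) and under the model with the two populations interchanged.*

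Part (iii) follows from a detection bound of familiar type [5, 11], which we prove for completeness. The new content is in (i) and (ii). Three values cannot in general be reduced to two, because a two-valued coding gives the same classifier for every $q$, and so is subject to Theorem 1.

3.4. *Normal and Subbotin distributions.* Write $\bar F$ for the upper tail function of $F$.

COROLLARY 1. *Assume (3.1) and (3.2)(a). Let $F$ have density proportional to $\exp(-|x|^\gamma/\gamma)$, where $\gamma>0$, and let $G$ be its shift by $a_p$, where $\bar F(a_p)=p^{-r}$ and $0<r<1$. Then (3.2) holds. If $\gamma\le1$, then $B(r+\kappa)=(1+r)/2$ for all $\kappa$. If $\gamma>1$, then*

$$B(r+\kappa)=\frac{1+v}2-(v^{1/\gamma}-r^{1/\gamma})^\gamma,\qquad v=\min\Big\{r+\kappa,\ \frac r{(1-2^{-1/(\gamma-1)})^\gamma},\ 1\Big\}.$$

In particular, for every Subbotin distribution, Chan and Hall's line is the best attainable boundary whenever $q=o(\log p/\log\log p)$.

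For normal data and $q\sim\frac12\kappa\log p/\log\log p$, the boundary is

$$\beta=\tfrac12(1-3r-\kappa)+2\{r(r+\kappa)\}^{1/2}\qquad\text{if }\kappa\le\min(3r,1-r).$$

For larger $\kappa$ it is Ingster's detection boundary, namely $\beta=\frac12+r$ when $r\le\frac14$, and $\beta=1-(1-r^{1/2})^2$ otherwise. The whole of that curve is attained if and only if $\kappa\ge\frac34$. For example, at $\beta=\frac34$ the critical value of $r$ equals $\frac12$, $\frac9{28}$ and $\frac14$ when $\kappa=0$, $\frac14$ and $\frac34$, respectively.

3.5. *Case of heterogeneous and dependent components.* We now turn to the rule (2.4), and replace (3.1) by:

(3.3) (a) the indices can be split into $\chi=\chi_p$ classes such that, in either population, components in the same class are mutually independent; (b) for $k\notin S$, both $X^{(k)}$ and $Y^{(k)}$ have distribution function $F_k$; and (c) for $k\in S$, one of them has distribution function $F_k$ and the other $G_k$, the allocation being allowed to vary with $k$.

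Part (a) covers moving averages of $\chi$ consecutive independent innovations. Put $w=\chi\log p$ and

$$\nu(t,u)^2=w\Big\{w+\sum_{k\notin S}F_k(t)\bar F_k(u)\Big\}.$$

Suppose there are constants $\alpha,C_0>0$, and nonrandom intervals $I_p$ with $P(\hat t\in I_p)\to1$, such that

(3.4) for all $t\in I_p$ and $u\ge t$: (a) $F_k(t)\ge\alpha$ and $G_k(t)\le\alpha/4$ for each $k\in S$; and (b) $\sum_{k\in S}\bar F_k(u)\le C_0\nu(t,u)$.

Part (a) says that a perturbed component falls below the overall median distinctly less often than an unperturbed one. Part (b) prevents the tails of the noise from being concentrated on $S$.

THEOREM 3. *If (3.3) and (3.4) hold, and if*

$$\inf_{t\in I_p}\ \sup_{u\ge t}\ \frac{\sum_{k\in S}\bar G_k(u)}{\nu(t,u)}\to\infty, \tag{3.5}$$

*then both error rates of the classifier (2.4) converge to zero.*

COROLLARY 2. *Assume (3.2)(a) and (3.3), with $\chi=p^{o(1)}$. Let each $F_k$ equal a fixed, continuous $F$ with unbounded upper tail, and each $G_k$ its shift by $a_p$, where $\bar F(a_p)=p^{-r}$ and $0<r<1$. Then (2.4) is consistent if $r>2\beta-1$. If $F$ is a Subbotin distribution, it is consistent whenever $\beta<B(1)$.*

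By Theorem 2(iii), for Subbotin data the rule (2.4) therefore matches the best nearest-neighbor boundary available with full knowledge of $F$ and $G$. When $m=n=1$ and it is not known which population is shifted, that boundary is optimal among all classifiers. This qualification is needed. For normal data with $Y$ known to be the shifted population, the classifiers of [12], which are not of nearest-neighbor type, divide the critical value of $r$ by $n+1$.

Finally, (2.3) cannot be dropped from our lower bounds. The function

$$\rho(x,z)=I(x\ne z)+I\{\min(x,z)\le t,\ \max(x,z)>u\}$$

is a metric, since its nonzero values are 1 and 2. For normal data and $q=1$ it gives $D=p+K_{t,u}$ almost surely. The argument in Section 4.7, with $t=0$ and a suitable nonrandom $u$, shows that this distance is consistent whenever $\beta<B(1)$.

## 4. Technical arguments.

4.1. *Preliminaries.* Let $U,U',U''$ have distribution $F$ and $V,V'$ have distribution $G$, all being independent. For $0<y\le1$ define

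$$\Gamma(y)=\sup_{0\le g\le1}\frac{Eg(V)}{\{Eg(U)^2+y\}^{1/2}},$$

the supremum being over Borel functions. Then $\Gamma$ is nonincreasing, and $2^{-1/2}\le\Gamma(y)\le y^{-1/2}$.

For nearest-neighbor lower bounds it suffices to take $m=n=1$. Indeed, suppose $Z$ is from the $Y$ population and $P\{D(X_1,Z)\le D(Y_1,Z)\}\ge c$. Conditioning on $(X_1,Z)$ and using Jensen's inequality, we obtain

$$P\{D(X_1,Z)\le D(Y_j,Z)\text{ for all }j\}\ge c^n. \tag{4.1}$$

The same argument applies with the populations interchanged.

4.2. *Two inequalities for one component.* Given a pseudometric $\rho$, and numbers $q\ge1$ and $b\ge0$, put

$$\phi(t)=\min(t^q,b),\qquad h=\phi(\rho),\qquad\tau^2=Eh(U,U')^2.$$

LEMMA 1. *If $0<\delta<\frac12$, $0<x<1$ and $\Psi(x)\le\frac12-\delta$, then*

$$(1+\delta)Eh(U,V)\le Eh(V,V')+C^q\,\Gamma(xq^{-2q})\,\tau,$$

*where $C$ depends only on $\delta$.*

PROOF. Put $\eta=\delta/8$ and $\pi=\eta x2^{-q}/3$. Choose $a\ge0$ such that

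$$P\{\rho(U,U')>a\}\le\pi\le P\{\rho(U,U')\ge a\}.$$

Then $\phi(a)\le\tau\pi^{-1/2}$. By two applications of Markov's inequality there is a point $z_0$ for which $R=\rho(\cdot,z_0)$ and $g=\phi(R)$ satisfy

$$P\{R(U)>a\}\le3\pi,\qquad Eg(U)^2\le3\tau^2.$$

Call a point *near* if $R\le a$ there, and *far* if $R>qa/\eta$. Since $3\pi\le x$, the probability that $V$ is near is at least $\frac12+\delta$.

If $y$ is near and $y'$ is far, then $|\rho(y,y')-R(y')|\le\eta R(y')/q$. Also, $\phi(\lambda t)$ lies between $\phi(t)$ and $\lambda^q\phi(t)$ for every $\lambda>0$. Hence, for such points,

$$(1-\eta)g(y')\le h(y,y')\le\exp(\eta)\,g(y').$$

Write $J=E\{g(V);V\text{ far}\}$. Either one of $V,V'$ may be the far point, and so

$$Eh(V,V')\ge(1+2\delta)(1-\eta)J. \tag{4.2}$$

For arbitrary points, $h(y,y')\le2^q\{g(y)+g(y')\}$. Use this bound except when $U$ is near and $V$ is far. Since $3\pi2^q\le\eta$, it gives

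$$Eh(U,V)\le\{\exp(\eta)+\eta\}J+2^q\big[\,3^{1/2}\tau+E\{g(V);V\text{ not far}\}\big]. \tag{4.3}$$

At points that are not far, $g\le M$, where $M=(q/\eta)^q\tau\pi^{-1/2}$. If $\tau=0$, the last expectation in (4.3) vanishes. Otherwise, apply the definition of $\Gamma$ to $g\,I(\text{not far})/M$, obtaining

$$E\{g(V);V\text{ not far}\}\le\Gamma(xq^{-2q})(3\tau^2+M^2xq^{-2q})^{1/2}
=\Gamma(xq^{-2q})\,\tau\,(3+3\cdot2^q\eta^{-2q-1})^{1/2}.$$

Finally, $(1+\delta)\{\exp(\eta)+\eta\}\le(1+\delta)(1+3\eta)\le(1+2\delta)(1-\eta)$. The lemma follows from (4.2), (4.3) and the bound $\Gamma\ge2^{-1/2}$. □

The next lemma uses a covering argument of the kind familiar from comparisons of small-ball probabilities for $U-U'$; see Alon and Yuster [2].

LEMMA 2. *If $\rho$ satisfies (2.3), and $P\{\rho(U,U')^q>b\}\le\frac14$, then*

$$E\{h(U,U'')-h(U',U'')\}^2\ge\tau^2/(64N^2).$$

PROOF. Assume $\tau>0$, and put $t=(2\tau)^{1/q}$ and $H=h(U,U')$. Markov's inequality gives $P(H>2\tau)\le\frac14$, whence $P\{\rho(U,U')\le t\}\ge\frac12$. Some ball of radius $t$ therefore has $F$-measure at least $\frac12$. By (2.3), some set of diameter at most $t/4$ has measure at least $1/(2N)$. It follows that $P(H\le\tau/2)\ge1/(4N^2)$.

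If $EH>3\tau/4$, this implies that $\operatorname{var}H\ge\tau^2/(64N^2)$. If not, then $\operatorname{var}H\ge7\tau^2/16$. By the Efron–Stein inequality [9] and the symmetry of $h$, the left-hand side in the lemma is at least $\operatorname{var}H$. □

4.3. *A general lower bound.*

LEMMA 3. *Assume (3.1), (2.2) and (2.3). Suppose that $0<x_p<1$, that $\Psi(x_p)\le\frac12-\delta$ for a fixed $\delta\in(0,\frac12)$, and that, with $C$ as in Lemma 1,*

$$\varepsilon=C^q\,sp^{-1/2}\,\Gamma(x_pq^{-2q})\to0.$$

*Then for all large $p$ there is a set $S$ such that, when $Z$ is from the $Y$ population, $P\{D(X_1,Z)\le D(Y_1,Z)\}\ge c$. The constant $c>0$ depends only on $\delta$ and $N$.*

PROOF. *Step 1: Choice of $S$.* Write $H_k=\rho_k^q$, $h_{k,b}=\min(H_k,b)$ and $\tau_k(b)^2=Eh_{k,b}(U,U')^2$. Choose $b_0\ge0$ such that

$$\sum_{k=1}^pP\{H_k(U,U')>b_0\}\le\tfrac14\le\sum_{k=1}^pP\{H_k(U,U')\ge b_0\},$$

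and put $\sigma^2=\sum_k\tau_k(b_0)^2$. Then $b_0\le2\sigma$. At least $p/3$ indices satisfy both $\tau_k(b_0)^2\le3\sigma^2/p$ and $P\{H_k(U,U')>b_0\}\le3/(4p)$. Let $S$ consist of $s$ such indices. For $k\in S$ and every $b\ge0$,

$$\tau_k(b)^2\le\tau_k(b_0)^2+b^2P\{H_k(U,U')>b_0\}\le4(\sigma+b)^2/p. \tag{4.4}$$

Moreover, $\sum_{k\notin S}\tau_k(b_0)^2\ge\sigma^2/2$ for large $p$.

Put $\xi_k=H_k(X_1^{(k)},Z^{(k)})-H_k(Y_1^{(k)},Z^{(k)})$, and define $\xi_{k,b}$ in the same way using $h_{k,b}$. Then $D(X_1,Z)-D(Y_1,Z)=T_0+T_1$, where $T_0=\sum_{k\notin S}\xi_k$ and $T_1=\sum_{k\in S}\xi_k$ are independent.

*Step 2: Uninformative components.* Let $W=\sum_{k\notin S}\xi_{k,b_0}^2$. Lemma 2 gives $EW\ge\sigma^2/(128N^2)$, while $\operatorname{var}W\le b_0^2EW\le4\sigma^2EW$. By the Paley–Zygmund inequality, $P(W\ge EW/2)$ is bounded below by a positive constant depending only on $N$.

For $k\notin S$ the $\xi_k$ are independent and symmetric, and $|\xi_k|\ge|\xi_{k,b_0}|$. Given their absolute values, $T_0$ is a Rademacher sum, whose fourth moment is at most three times its squared variance. Hence, by Paley–Zygmund again, $T_0\le-\frac12(\sum_{k\notin S}\xi_k^2)^{1/2}$ with conditional probability at least $3/32$. Thus, for some $c_1=c_1(N)>0$,

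$$P(T_0\le-c_1\sigma)\ge c_1. \tag{4.5}$$

If $\sigma=0$, then (4.5) follows from symmetry alone.

*Step 3: Informative components.* Choose $b\ge0$ such that

$$\sum_{k\in S}P\{H_k(U,V)>b\}\le\tfrac12\le\sum_{k\in S}P\{H_k(U,V)\ge b\}.$$

Put $\mu_k=Eh_{k,b}(U,V)$, $\lambda_k=Eh_{k,b}(V,V')$ and $\omega=\sum_{k\in S}(\mu_k+\lambda_k)$. Then $b\le2\omega$. Lemma 1 and (4.4) give $(1+\delta)\mu_k\le\lambda_k+2\varepsilon(\sigma+b)/s$. With $\theta=\delta/(2+\delta)$, this implies that

$$E\xi_{k,b}=\mu_k-\lambda_k\le-\theta(\mu_k+\lambda_k)+2\varepsilon(\sigma+b)/s.$$

Let $\mathcal E_k$ be the event $H_k(X_1^{(k)},Z^{(k)})\le b$, and $\mathcal E=\bigcap_{k\in S}\mathcal E_k$. Then $P(\mathcal E)\ge\frac12$. On $\mathcal E$ we have $T_1\le T_1'$, where $T_1'=\sum_{k\in S}\xi_{k,b}$. The summands remain independent given $\mathcal E$. Since $\xi_{k,b}\ge0$ off $\mathcal E_k$,

$$E(\xi_{k,b}\mid\mathcal E_k)\le\frac{E\xi_{k,b}}{P(\mathcal E_k)}\le-\theta(\mu_k+\lambda_k)+4\varepsilon(\sigma+b)/s.$$

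Also, $E(\xi_{k,b}^2\mid\mathcal E_k)\le2b(\mu_k+\lambda_k)$. Therefore, once $16\varepsilon\le\theta$,

$$E(T_1'\mid\mathcal E)\le4\varepsilon\sigma-\tfrac12\theta\omega,\qquad\operatorname{var}(T_1'\mid\mathcal E)\le4\omega^2.$$

The one-sided Chebyshev inequality now gives

$$P(T_1\le4\varepsilon\sigma)\ge\tfrac12\theta^2/(16+\theta^2). \tag{4.6}$$

This holds also if $\omega=0$, for then $T_1'=0$ almost surely. Eventually $4\varepsilon\le c_1$, and the lemma follows from (4.5), (4.6) and independence. □

4.4. *Codings with two or three levels.*

LEMMA 4. *Assume (3.1). Let $A\subseteq A'$, where $F(A')\to0$ and $G(A')\ge\frac12+\delta$ for a fixed $\delta>0$. Let $f$ equal $1$ on $A$, $a\in[0,1]$ on $A'\setminus A$, and $0$ elsewhere. Suppose that either $A=A'$ or $(1-a)^q\to0$. Put $\mu=Ef(V)^q$ and $\sigma^2=pEf(U)^{2q}$. If $s\mu/(1+\sigma)\to\infty$, then (2.1) gives a consistent classifier.*

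PROOF. Write $h(x,z)=|f(x)-f(z)|^q$, which does not exceed $\max\{f(x)^q,f(z)^q\}$. Then

$$Eh(U,V)\ge\{1-F(A')\}\mu,\qquad sEh(U,U')\le2sp^{-1/2}\sigma=o(s\mu),$$

and, since $G(A)\le\mu$,

$$Eh(V,V')=2\{1-G(A')\}\mu+2G(A)G(A'\setminus A)(1-a)^q\le\{1-2\delta+o(1)\}\mu.$$

Whichever population $Z$ comes from, its mean distance to a training vector from the other population therefore exceeds its mean distance to one from its own by at least $\{2\delta-o(1)\}s\mu$. Each of the $m+n$ distances has variance at most $2\sigma^2+2s\mu=o(s^2\mu^2)$. The lemma follows by Chebyshev's inequality. □

4.5. *Proofs of Theorems 1 and 2.* For Theorem 1(i), choose $A=A'$ with $F(A)\le x_p$ and $G(A)\ge\frac12+\delta$. Then $\mu\ge\frac12$ and $\sigma^2\le px_p=o(s^2)$, so Lemma 4 applies. For Theorem 1(ii), note that $\Gamma(x_pq^{-2q})\le q^qx_p^{-1/2}$, and use Lemma 3 and (4.1).

*Theorem 2(i).* If $\beta<(1+r)/2$, apply Theorem 1(i) with $x_p=p^{-v}$, where $2\beta-1<v<r$. Otherwise $\kappa>0$, and there is a $v$ satisfying $r<v\le\min(1,r+\kappa)$ and

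$$1-\beta-\psi(v)>(1-v)/2. \tag{4.7}$$

Here $q\to\infty$. Take $a=(\log q)/q$, so that $(1-a)^q\le1/q$ and $a^{2q}\le p^{r-v+o(1)}$. Fix a small $\eta\in(0,r)$. By (3.2) there are sets $A$ and $A_0$, and a constant $\delta>0$, such that for large $p$,

$$F(A)\le p^{-v},\quad G(A)=p^{-\psi(v)+o(1)},\quad F(A_0)\le p^{-r+\eta},\quad G(A_0)\ge\tfrac12+\delta.$$

With $A'=A\cup A_0$ we have $\sigma^2\le p^{1-v+\eta+o(1)}$ and $s\mu\ge p^{1-\beta-\psi(v)+o(1)}$. By (4.7), Lemma 4 applies if $\eta$ is sufficiently small.

*A bound for $\Gamma$.* Fix $v_0\in(0,1]$ and put $y=p^{-v_0}$. The functions $-\log\Psi(p^{-v})/\log p$ are monotone in $v$ and have a continuous limit, so they converge uniformly on $[0,1]$. Hence

$$\Psi(x)\le\Lambda(x^{1/2}+y^{1/2})\quad\text{for all }x\in[0,1],\qquad\text{where }\Lambda=p^{B(v_0)-1/2+o(1)}.$$

Given $0\le g\le1$, put $\zeta=\{Eg(U)^2+y\}^{1/2}$, so that $\zeta\ge p^{-1/2}$. By Markov's inequality,

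$$Eg(V)=\int_0^1G(g>t)\,dt\le\Lambda\Big\{\int_0^1\min(1,\zeta/t)\,dt+\zeta\Big\}\le\Lambda\zeta(2+\log p).$$

Therefore,

$$sp^{-1/2}\,\Gamma(p^{-v_0})\le p^{B(v_0)-\beta+o(1)}. \tag{4.8}$$

*Theorem 2(ii).* If $r+\kappa\ge1$, the result follows from (iii). Otherwise, choose $\eta>0$ so small that $v_0=r+\kappa+2\eta\le1$ and $B(v_0)<\beta$. Put $x_p=p^{-r-\eta}$. For large $p$ and some $\delta>0$, we have $\Psi(x_p)\le\frac12-\delta$ and $x_pq^{-2q}\ge p^{-v_0}$. Since $q\log q=O(\log p)$, also $C^q=p^{o(1)}$. By (4.8), Lemma 3 applies, and (4.1) completes the argument.

*Theorem 2(iii).* We use the standard truncated second-moment method. Let $L=dG/dF$, taken to be infinite on an $F$-null set carrying the singular part of $G$. Put $g=\min(sL/p,1)$ and $J=sEg(V)$. Then $pEg(U)^2\le J$, and so (4.8) with $v_0=1$ gives $J\le o(1)(J+1)^{1/2}$. Hence $J\to0$. Writing $L_0=L\,I(L\le p/s)$ and $\ell=EL_0(U)^2$, this says that

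$$sG(L>p/s)+s^2\ell/p\to0.$$

Choose $S$ uniformly at random. The distribution of $Y_1$ then dominates the measure whose density with respect to $F^p$ is

$$M(y)=E_S\prod_{k\in S}L_0(y^{(k)}).$$

Under $F^p$ we have $EM=\{1-G(L>p/s)\}^s\to1$. If $S'$ is an independent copy of $S$, then, since $EL_0(U)\le1$,

$$EM^2\le E(1+\ell)^{|S\cap S'|}\le\sum_{j=0}^s\binom sj\ell^j(s/p)^j\le\exp(s^2\ell/p)\to1.$$

Thus $M\to1$ in mean square, and the distribution of $Y_1$ is within $o(1)$ of $F^p$ in total variation.

Consequently, when $Z$ is from the $X$ population, $(X_1,Y_1,Z)$ is within $o(1)$ of three independent $F^p$ vectors. For any $D$, symmetry then gives $P\{D(Y_1,Z)\le D(X_1,Z)\}\ge\frac12-o(1)$. This holds on average over $S$, and so for some $S$. The first assertion follows as at (4.1).

In the interchanged model, with $Z$ from the $Y$ population, the triple is close to the same three independent vectors, but the correct decision is the opposite one. For any classifier, the two error probabilities, averaged over $S$, therefore have sum at least $1-o(1)$. □

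4.6. *Proof of Corollary 1.* We have $\log\bar F(x)\sim-x^\gamma/\gamma$ as $x\to\infty$. For $v>0$ define $t_v$ by $\bar F(t_v)=p^{-v}$, so that $t_v\sim(\gamma v\log p)^{1/\gamma}$ and $a_p=t_r$. Taking half-lines shows that $\Psi(p^{-v})\ge\bar F(t_v-a_p)$, which tends to 1 if $v<r$.

If $\gamma\ge1$, the likelihood ratio is monotone, and the inequality is an equality by the Neyman–Pearson lemma. Hence (3.2) holds with $\psi(v)=(v^{1/\gamma}-r^{1/\gamma})_+^\gamma$. For $\gamma>1$ and $v>r$, the derivative of $(1+v)/2-\psi(v)$ is

$$\tfrac12-\{1-(r/v)^{1/\gamma}\}^{\gamma-1}.$$

This changes sign once, from positive to negative, at $v=r(1-2^{-1/(\gamma-1)})^{-\gamma}$. The stated formula follows.

If $\gamma\le1$, then $dG/dF\le\exp(a_p^\gamma/\gamma)=p^{r+o(1)}$. For $v>r$, let $d$ be $p^{-v}$ divided by the density of $F$ at $a_p$. The interval $[a_p,a_p+d]$ has $F$-measure at most $p^{-v}$ and $G$-measure $p^{r-v+o(1)}$. Thus (3.2) holds with $\psi(v)=(v-r)_+$, and the maximum defining $B(r+\kappa)$ occurs at $v=r$. □

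4.7. *Proofs of Theorem 3 and Corollary 2.* We first show that, for each training vector $W$ and an absolute constant $C_1$, with probability tending to 1,

$$\sup_{t\le u}\big|K_{t,u}(W,Z)^{1/2}-\{EK_{t,u}(W,Z)\}^{1/2}\big|\le C_1w^{1/2}. \tag{4.9}$$

The sum over $k$ of the distributions of $\min(W^{(k)},Z^{(k)})$ is a measure of mass $p$. Take the open and closed lower half-lines that end at its integer quantiles, together with the empty set and the whole line. These are $O(p)$ sets, and every lower half-line lies between two of them whose measures differ by at most 1. Do the same with upper half-lines and the maxima. Each $K_{t,u}$ then lies between two members of a family of $O(p^2)$ counts, whose means differ by at most 2.

Following the coloring method of Janson [13], split each count $K$ in this family according to the classes in (3.3)(a). Each part is a sum of independent indicators. By Bernstein's inequality, a part with mean $\lambda$ deviates from it by more than $(8\lambda\log p)^{1/2}+4\log p$ with probability at most $2p^{-4}$. There are $O(p^3)$ parts in all. Summing over classes and using the Cauchy–Schwarz inequality, we see that with probability tending to 1,

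$$|K-EK|\le(8wEK)^{1/2}+4w$$

for every $K$ in the family. Considering separately the cases $EK\le w$ and $EK>w$ gives $|K^{1/2}-(EK)^{1/2}|\le7w^{1/2}$. Bracketing adds at most $2^{1/2}$, and this proves (4.9).

Next, take $t\in I_p$ and $u\ge t$. Let $e_0$ and $e_1$ be the values of $EK_{t,u}(W,Z)$ when $W$ is from the same population as $Z$ and from the other population, respectively. Put

$$Q_1=\sum_{k\in S}\bar G_k(u),\qquad Q_0=\sum_{k\in S}\bar F_k(u),\qquad Q=\sum_{k\notin S}F_k(t)\bar F_k(u).$$

The indices outside $S$ contribute $2Q$ to both means. By (3.4)(a), an index in $S$ contributes at least $\alpha\bar G_k(u)$ to $e_1$. Its contribution to $e_0$ is at most $2\bar F_k(u)$ or at most $\frac12\alpha\bar G_k(u)$, according as $Z^{(k)}$ has distribution $F_k$ or $G_k$. Hence

$$e_1-e_0\ge\tfrac12\alpha Q_1-2Q_0,\qquad 2Q\le e_0\le2Q+2Q_0+Q_1. \tag{4.10}$$

By (4.10) and (3.4)(b), for a constant $C_2$,

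$$e_0^{1/2}-e_1^{1/2}\le\min\{(2Q_0)^{1/2},\ 2Q_0(2Q)^{-1/2}\}\le C_2w^{1/2}. \tag{4.11}$$

Here the first term of the minimum is used when $Q\le w$, and the second when $Q>w$.

By (3.5) there is a sequence $M_p\to\infty$ such that, for each $t\in I_p$, some $u\ge t$ has $Q_1\ge M_p\nu(t,u)$. At this $u$, for large $p$,

$$Q_0\le\alpha Q_1/8,\qquad Q+Q_1\le2Q_1^2/(M_pw).$$

By (4.10), $e_1\ge e_0+\frac14\alpha Q_1$, and the right-hand side is at most $2Q+2Q_1$. Therefore,

$$e_1^{1/2}-e_0^{1/2}\ge\frac{\alpha Q_1}{8(2Q+2Q_1)^{1/2}}\ge\frac\alpha{16}(M_pw)^{1/2}. \tag{4.12}$$

Suppose that $\hat t\in I_p$ and that (4.9) holds for all training vectors. By (4.11), any value of $\Delta(u)$ with the wrong sign has modulus at most $(2C_1+C_2)w^{1/2}$. By (4.12), some value has the correct sign and modulus at least $(\alpha M_p^{1/2}/16-2C_1)w^{1/2}$. For large $p$, the sign of $\Delta(\hat u)$ is therefore correct. This proves Theorem 3.

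For Corollary 2, consider any sequence of sets $S$, and let $I_p$ be the interval between the quartiles of $F$. The proportion of training components not exceeding a fixed $t$ has mean $F(t)+o(1)$ and variance $O(\chi/p)$. Hence $P(\hat t\in I_p)\to1$. Condition (3.4)(a) holds with $\alpha=\frac14$ for large $p$, because $a_p\to\infty$. Condition (3.4)(b) holds because $s\bar F(u)\le\{p\bar F(u)\}^{1/2}$.

If $\bar F(u)=p^{-v}$, where $r\le v\le1$, then uniformly in $t\in I_p$ the ratio in (3.5) is at least

$$p^{(1+v)/2-\beta+o(1)}\,\bar F(u-a_p).$$

Taking $u=a_p$ proves the first assertion, and with it the Subbotin case $\gamma\le1$. For $\gamma>1$, take $v$ to attain $B(1)$. By Section 4.6, the lower bound then equals $p^{B(1)-\beta+o(1)}$, which diverges. □
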